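# A Short Proof of the Mistake Bounds for Online Active Learning of Reject Option Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah and Manwani (2020) introduced DRAL, an online active learning algorithm for reject option classifiers, and bounded its numbers of rejections and mistakes. In this paper, we give a short proof of these bounds with the original constants. The proof consists of one inequality for the double ramp loss and the two classical perceptron estimates, and it never evaluates the loss of the learner. The original argument assumes that its four counting indicators are mutually exclusive and that the comparison classifier has rejection width at least 1. We show that the printed statement is false if either assumption is dropped, and we prove corrected bounds for those cases. We also obtain the local regret bound for the companion algorithm DSAL in three lines, with a better constant.

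## 1 Introduction

When a wrong prediction is expensive, a classifier may do better by declining to predict (Chow 1970). A linear reject option classifier has a weight vector $\mathbf w$ and a rejection width $\rho\ge0$. It rejects an instance $\mathbf x$ if $|\mathbf w\cdot\mathbf x|\le\rho$, and otherwise predicts the sign of $\mathbf w\cdot\mathbf x$. A mistake costs $1$ and a rejection costs $d\in(0,1/2)$.

This cost is discontinuous, so learning algorithms use surrogates. Bartlett and Wegkamp (2008) study a convex surrogate. Manwani et al. (2015) propose the bounded, non-convex *double ramp loss*. For a label $y\in\{-1,1\}$ and margin $u=y\,\mathbf w\cdot\mathbf x$, it is

$$L_{dr}(u,\rho)=d\,r(1+\rho-u)+(1-d)\,r(1-\rho-u),\qquad r(s)=\min\{2,\max\{0,s\}\}.$$

Guillory, Chastain, and Bilmes (2009) relate online active learning to gradient descent on non-convex losses. Shah and Manwani (2020) apply this idea to $L_{dr}$ and obtain DRAL, which requests a label only near one of its two decision boundaries. Their main result, Theorem 3 of their paper, bounds the rejections and mistakes among the queried examples. Their Theorem 2 is its zero-loss case.

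The only earlier proof we know is theirs. It proves two linear lower bounds on $L_{dr}$ and expands separate potentials for the weights and the width. It then rewrites the result in terms of the learner's own loss, and removes that loss again in four closing calculations.

Our proof bounds the norm of the learner's parameters directly from the query rule. The loss is then needed only for the comparison classifier, where one argument covers both kinds of update.

The tools are classical. Playing a norm estimate against an inner product estimate is the argument of Novikoff (1962); Mohri and Rostamizadeh (2013) survey its non-separable versions. Comparison with a rescaled solution vector appears in Duda and Hart (1973). Crammer and Singer (2001) append thresholds to the weight vector for ranking, and Sousa and Cardoso (2010) use an extra coordinate for the reject option. The constants, and the idea of bounding $L_{dr}$ below by lines, are due to Shah and Manwani.

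### Our Contributions

- We derive all four DRAL bounds from a single inequality, with no condition on the widths that the learner visits.
- We show that two assumptions of the original argument cannot be dropped from its statement, and we give bounds that hold without them.
- We prove the local regret bound for DSAL without a Hessian, a smoothness lemma or a descent argument.

## 2 Proposed Approach: DRAL as a Perceptron with Margin

Let $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ be any sequence with $\|\mathbf x_t\|\le R$, and put $K=R^2+1$. We collect the learner's parameters in one vector $\theta_t=(\mathbf w_t,\rho_t)$ and write $z_t=y_t\,\mathbf w_t\cdot\mathbf x_t$.

> **Algorithm 1 (DRAL; Shah and Manwani 2020).** Fix a step size $\eta>0$ and set $\theta_1=(\mathbf 0,1)$. At trial $t$, query $y_t$ if $\rho_t-1\le|\mathbf w_t\cdot\mathbf x_t|\le\rho_t+1$. Without a query, set $\theta_{t+1}=\theta_t$. After a query, set $\theta_{t+1}=\theta_t+\eta c_t\mathbf v_t$, where:
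>
> - **Type I.** If $|z_t-\rho_t|\le1$, then $c_t=d$ and $\mathbf v_t=(y_t\mathbf x_t,-1)$.
> - **Type II.** Otherwise, $c_t=1-d$ and $\mathbf v_t=(y_t\mathbf x_t,+1)$.

Let $Q$ be the set of queried trials, and let $Q_{\rm II}$ be the set of trials of type II. Since $z_t=\pm|\mathbf w_t\cdot\mathbf x_t|$, the query rule forces $|z_t+\rho_t|\le1$ on $Q_{\rm II}$. Hence

$$\theta_t\cdot\mathbf v_t\le1\quad\text{and}\quad\|\mathbf v_t\|^2\le K\qquad(t\in Q).\tag{1}$$

Thus DRAL is a perceptron that updates only at margin at most $1$.

### Mistake Bounds for DRAL

**The counts.** Shah and Manwani use indicators $C_t,R_{1t},R_{2t},M_t$ for the events that $z_t$ lies in

$$[\rho_t,\rho_t+1],\qquad[\rho_t-1,\rho_t],\qquad[-\rho_t,1-\rho_t],\qquad[-\rho_t-1,-\rho_t],$$

respectively. Rejections are counted by $R_{1t}+R_{2t}$ and mistakes by $M_t$. These intervals can overlap. Their proof takes the indicators to be exclusive, with $C_t+R_{1t}$ marking type I and $R_{2t}+M_t$ marking type II. We adopt the same convention.

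**The constants.** Fix a comparison classifier $\theta=(\mathbf w,\rho)$ with $\|\mathbf w\|\le W$ and $\rho\ge0$, and put $\ell_t=L_{dr}(y_t\,\mathbf w\cdot\mathbf x_t,\rho)$. As in the original definition of the constants, assume $D=WR-\rho>0$. With $1/0=\infty$, set

$$a=\min\Big\{\frac{2(2\rho+1)}{D+2\rho+1},\ \frac{1+dD}{D+1}\Big\},\qquad b=\max\Big\{\frac{2}{D+2\rho+1},\ \frac{(2-d)D+1}{D(D+1)}\Big\},$$

$$\kappa=\frac ab,\qquad m=\min\Big\{\frac1\rho,\ \frac{2}{d(D+2\rho+1)},\ \frac b{1-d}\Big\},\qquad A(c)=1+\frac{\eta cK}{2}+\frac1{2\eta c},$$

$$\alpha_1=\max\Big\{A(d),\ \frac{A(1-d)}\kappa\Big\},\qquad\alpha_2=\max\Big\{1+\frac{\eta dK}2,\ \frac{A(1-d)}\kappa\Big\}.$$

In the original notation, $a=(1+d)m_{21}$ and $b=(1-d)m_{22}$. Therefore $m$ is the original $m$, and $\alpha_1,\alpha_2$ are the two original values of $\alpha$. To cover narrow widths as well, put

$$\bar m=\begin{cases}\min\{1,m\},&\rho\ge1/2,\\ \min\{1,m/2\},&\rho<1/2.\end{cases}$$

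**For $\rho\ge1$ we have $\bar m=m$**, because $m\le1/\rho$.

The following lemma says that the comparison classifier has a positive margin on every update direction, up to a multiple of its loss.

**Lemma 1.** *Let $g_t=1$ on trials of type I and $g_t=\kappa$ on trials of type II. Then, for every $t\in Q$,*

$$\bar m\,c_t\,(g_t-\theta\cdot\mathbf v_t)\le\ell_t .$$

Appendix A proves the lemma. We now state the bounds, beginning with the separable case.

**Theorem 2.** *If $\ell_t=0$ for all $t$, then*

1. $\displaystyle\sum_{t\in Q}(R_{1t}+R_{2t})\le|Q|\le\alpha_1^2\|\mathbf w\|^2+(1-\alpha_1\rho)^2$,
2. $\displaystyle\sum_{t\in Q}M_t\le|Q_{\rm II}|\le\alpha_2^2\|\mathbf w\|^2+(1-\alpha_2\rho)^2$.

This gives the original Theorem 2 for every $\rho\ge0$. It is a special case of the main theorem.

**Theorem 3.** *For any sequence and any comparison classifier as above, let*

$$B(\alpha)=\alpha^2\|\mathbf w\|^2+(1-\alpha\rho)^2+\frac{2\eta\alpha}{\bar m}\sum_{t\in Q}\ell_t .$$

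*Then*

1. $\displaystyle\sum_{t\in Q}(R_{1t}+R_{2t})\le|Q|\le B(\alpha_1)$,
2. $\displaystyle\sum_{t\in Q}M_t\le|Q_{\rm II}|\le B(\alpha_2)$.

Appendix B proves the theorem. For $\rho\ge1$, extending the sum of losses to all trials gives exactly the original Theorem 3. The original argument is confined to this range, since it uses $L_{dr}(1-\rho,\rho)=2d$. For $\rho<1$, the printed constant can fail (Example 1 below). We do not claim that $\bar m$ is the best replacement there.

The original argument also uses $L_{dr}(-WR,\rho)=2$, which requires $D\ge1$. Its formulas for the learner's loss presume $\rho_t\ge1$, although every run has $\rho_2=1-\eta d$. Our proof needs neither condition.

Theorem 3 also bounds the actual rejections and mistakes, without any convention on the indicators:

- Queried rejections and queried mistakes each number at most $|Q|\le B(\alpha_1)$.
- A queried mistake made while $\rho_t>1/2$ has $z_t\le-\rho_t<\rho_t-1$, so it is of type II. Such mistakes number at most $B(\alpha_2)$.
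- If the algorithm instead gives priority to the type II test $|z_t+\rho_t|\le1$, then (1) and the proof are unchanged. Every queried mistake is then of type II, so $B(\alpha_2)$ bounds them all.

## 3 Local Regret Under the Double Sigmoid Loss

The second algorithm of Shah and Manwani, DSAL, queries at random and takes gradient steps on

$$L_{ds}(u,\rho)=2d\,\sigma(u-\rho)+2(1-d)\,\sigma(u+\rho),\qquad\sigma(s)=\frac1{1+e^{\gamma s}},\quad\gamma>0.$$

Following Hazan, Singh, and Zhang (2017), they study the local regret $\mathcal R(T)=\sum_{t=1}^T\|\nabla L_{ds}(z_t,\rho_t)\|^2$, with gradients taken in $(\mathbf w_t,\rho_t)$. Their Theorem 6 states that $\mathcal R(T)\le\frac45\gamma^2K(T+1)$ for one particular step size.

**Theorem 4.** *Every sequence of parameters $\theta_1,\dots,\theta_T$ satisfies $\mathcal R(T)\le\frac14\gamma^2KT$.*

Appendix C proves this. The bound holds even for a learner that never updates, so neither it nor the original bound implies convergence to a stationary point.

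## 4 Counterexamples

These examples explain the qualifications in Section 2. The proofs do not use them.

**Example 1 (the printed constant fails for a narrow width).** Take $d=\eta=1/10$ and $x_t=R=2$ in dimension one. Repeat a block of nine labels $+1$ followed by one label $-1$.

Within a block, the states are $\theta_t=(2s,1-s)$ for $s=0,0.01,\dots,0.09$. The first nine trials are of type I. The tenth is of type II and restores the state $(0,1)$. Every example is queried, and every example is rejected because $4s<1-s$.

Compare with $w=W=\rho=1/3$. Then $m=3$, $\kappa=31/147$ and $\alpha_1=51.025$. The loss per block is $9\cdot\frac1{15}+\frac75=2$. With $m$ in place of $\bar m$, the first bound grows by $4\eta\alpha_1/m<7$ per block. The number of rejections grows by $10$, so the bound eventually fails.

**Example 2 ($M_t$ needs the counting convention, even for $\rho=1$).** Take $\eta=1$, $d=1/(3n)$ and all labels $+1$. Present $(1,0)$ for $2n$ trials. All are of type I, and they lead to weights $(2/3,0)$ and width $1/3$.

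Next present $(-1,1)$ for $n$ trials. After $j<n$ of these, $\rho_t=1/3-jd>0$ and $z_t=-2\rho_t$. Each of these trials is therefore a queried mistake of type I, with $z_t\in[-\rho_t-1,-\rho_t)$.

The classifier $\mathbf w=(2,4)$, $\rho=1$ has zero loss. With $R=2$ and $W=5$, we have $\alpha_2\to76/9$ as $n\to\infty$. Thus $B(\alpha_2)$ stays bounded while there are $n$ mistakes.

**Example 3 ($R_{1t}+R_{2t}$ needs it too).** Take $T=1$, $d=0.4$, $\eta=0.2$, $x_1=R=10$ and $y_1=1$. The classifier $w=0.11$, $\rho=0.1$ has zero loss. With $W=1$, we get $\kappa=1.2$, $\alpha_1=11.29$ and $B(\alpha_1)<1.6$. However, $z_1=0$ lies in both rejection intervals, so overlapping indicators would give a count of $2$.

## 5 Conclusion

DRAL is a perceptron with margin in one extra dimension. Its mistake bounds follow from Novikoff's two estimates and one inequality for the loss of the comparison classifier. This recovers the original constants under the assumptions of the original argument and gives corrected bounds without them. The local regret bound for DSAL needs only that the gradient is bounded.

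## Appendix A: Proof of Lemma 1

Put $q=1-\rho-y_t\,\mathbf w\cdot\mathbf x_t$, so that $q\le D+1$, and put $\lambda=\bar mc_t$. Let $k=2\rho$ for type I and $k=\kappa-1$ for type II. For both types, the claim is

$$\lambda(q+k)\le\ell_t=d\,r(q+2\rho)+(1-d)\,r(q).$$

We use four properties of the constants, checked below:

$$\lambda\le1-d,\qquad k\le2\rho,\qquad\lambda(D+1+k)\le2,\qquad\lambda k\le d\,r(2\rho).\tag{2}$$

Suppose $q\ge0$. Both ramps equal $2$ once $q\ge2$, so

$$\ell_t\ge\min\{2,\ d\,r(2\rho)+(1-d)q\}\ge\lambda(q+k).$$

Suppose $-k<q<0$. Then $0<k\le2\rho$, and concavity of $r$ on $[0,\infty)$ gives

$$\ell_t=d\,r(q+2\rho)\ge\Big(1+\frac q{2\rho}\Big)d\,r(2\rho)\ge\Big(1+\frac qk\Big)\lambda k=\lambda(q+k).$$

In the remaining case, $\lambda(q+k)\le0\le\ell_t$.

It remains to check (2). For type I, it follows from $\bar m\le1$ and the first two entries in the definition of $m$.

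For type II, we have $\lambda\le\min\{1-d,b\}$. The first entries defining $a$ and $b$ have ratio $2\rho+1$, and the second entries have difference $d-1/D$. Each entry of $a$ equals $2$ minus $D$ times the corresponding entry of $b$. Hence

$$k\le2\rho,\qquad bk=a-b\le d-\frac1D,\qquad b(D+1+k)=a+bD=2.$$

This gives the first three properties. The fourth is trivial if $k\le0$, so let $k>0$, which forces $1/D<d$. If $\rho\ge1/2$, then $\lambda k\le bk<d\le d\,r(2\rho)$. If $\rho<1/2$, then $\lambda\le b/2<1/D<d$, and so $\lambda k\le2d\rho=d\,r(2\rho)$. ∎

## Appendix B: Proof of Theorems 2 and 3

Start from $\theta_1=(\mathbf 0,1)$ and sum over the updates. Inequality (1) and Lemma 1 give, respectively,

$$\|\theta_{T+1}\|^2\le1+\sum_{t\in Q}\big(2\eta c_t+\eta^2c_t^2K\big),\qquad\theta\cdot\theta_{T+1}\ge\rho+\eta\sum_{t\in Q}\Big(c_tg_t-\frac{\ell_t}{\bar m}\Big).$$

For $\alpha>0$, substitute these into $2\alpha\,\theta\cdot\theta_{T+1}\le\alpha^2\|\theta\|^2+\|\theta_{T+1}\|^2$. Since $\|\theta\|^2=\|\mathbf w\|^2+\rho^2$, we get

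$$\sum_{t\in Q}2\eta c_t\Big(\alpha g_t-1-\frac{\eta c_tK}2\Big)\le B(\alpha).$$

A summand is at least $1$ exactly when $\alpha g_t\ge A(c_t)$. For $\alpha=\alpha_1$ this holds on all of $Q$, so $|Q|\le B(\alpha_1)$. For $\alpha=\alpha_2$ it holds on $Q_{\rm II}$ and the other summands are nonnegative, so $|Q_{\rm II}|\le B(\alpha_2)$.

By the counting convention, $R_{1t}+R_{2t}\le1$, and $M_t=0$ outside $Q_{\rm II}$. This proves Theorem 3. Setting every $\ell_t=0$ gives Theorem 2. ∎

## Appendix C: Proof of Theorem 4

We have $|\sigma'|=\gamma\sigma(1-\sigma)\le\gamma/4$ and

$$\nabla L_{ds}(z_t,\rho_t)=2d\,\sigma'(z_t-\rho_t)\,(y_t\mathbf x_t,-1)+2(1-d)\,\sigma'(z_t+\rho_t)\,(y_t\mathbf x_t,1).$$

This vector has norm at most $\gamma\sqrt K/2$. Squaring and summing over $t$ proves the claim. ∎
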